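# The Complexity of Tuning Slack in MDPs with Relaxed Lexicographic Preferences

Claude

*Autonomous unpublished manuscript*

### Abstract

Once the slack is given, an MDP with relaxed lexicographic preferences can be solved over randomized policies in polynomial time. We study the problem of *choosing* the slack. Suppose there are $k\ge3$ objectives with values in $[0,1]$, and a common slack ranges over $[\theta,2\theta]$. For fixed $k$ and small $\theta$ and $\varepsilon$, we show that the optimal value of the last objective rises and falls by $\varepsilon$ as many as $\Theta((\theta^{k-2}\varepsilon)^{-1/2})$ times in the worst case. We give an algorithm that finds an $\varepsilon$-optimal slack by solving that many convex programs, and we show that the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis (SETH). With a separate slack for each objective and fixed small $\theta$, the optimal exponent of $1/\varepsilon$ under SETH is $(k-2)/2$. Finally, under SETH, exhaustive search is essentially optimal for tuning the local slacks of Lexicographic Value Iteration on acyclic problems with fixed $k$.

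## Introduction

Planning problems often come with ranked objectives. A delivery robot may care first about arrival time, then about energy, and then about noise, while accepting a short delay in exchange for a much quieter route. Lexicographic MDPs (LMDPs) express such preferences by giving each objective a *slack*, the amount by which it may fall short of its optimum (Wray *et al.* 2015).

Pineda *et al.* (2015) formalized this model and compared two solution methods. CM-Map solves a sequence of constrained MDPs and returns an optimal randomized policy in polynomial time. Lexicographic Value Iteration (LVI) prunes actions using local slacks; it is faster, but has no optimality guarantee. Their experiments vary the parameters of both methods. For CM-Map they increase a slack shared by three objectives and see the last objective improve. For LVI they propose tuning the local slacks to bring the result closer to optimal. Later work introduced heuristic search for a given slack (Miura *et al.* 2022) and computed the slack needed in a two-objective setting (Saisubramanian *et al.* 2020). To our knowledge, the complexity of tuning has not been determined for either method.

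The closest results concern other models. Lexicographic optima can be unstable under small errors (Diana *et al.* 2021; Abernethy *et al.* 2024). Quadratic programming is NP-hard with one concave direction (Pardalos and Vavasis 1991), and can be approximated with $O(\varepsilon^{-p/2})$ convex programs when there is a fixed number $p$ of such directions (Vavasis 1992). Sugishita and Carvalho (2025) prove that bilevel linear programming is NP-complete with a single upper-level variable, whose digits encode a truth assignment. We use the same encoding idea. However, their lower-level problem may contain arbitrary linear constraints, whereas an MDP can only choose and average. Tight exponents also require a reduction that loses almost no precision.

In this paper we determine how far slack tuning can be improved in the worst case. We first show that the value returned by CM-Map is a difference of two explicit convex functions of the slack, which yields a tuning algorithm. We then construct small acyclic LMDPs on which this value oscillates as often as possible, up to a factor depending only on $k$ (Theorem 1). The same construction shows that tuning is NP-hard with three objectives, and that the algorithm's exponents in $1/\varepsilon$ are optimal under SETH (Theorem 2). These results concern randomized policies, so they do not follow from the NP-hardness of deterministic planning shown by Pineda *et al.* Lastly, we prove a lower bound for tuning LVI, also under SETH, that matches exhaustive search (Theorem 3).

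## Problem Definition

We consider a multi-objective MDP $\langle S,A,\mathcal T,\mathbf C\rangle$ with rational data, cost functions $C_1,\dots,C_k$, discount factor $\gamma\in(0,1)$ and initial state $s_0$. Let $V_i^\pi$ be the expected discounted cost of policy $\pi$ from $s_0$ under $C_i$, and let

$$P=\{(V_1^\pi,\dots,V_k^\pi):\pi\text{ is a randomized policy}\}.$$

The set $P$ is the same for stationary and history-dependent policies. It is a linear image of the polytope of occupation measures, which has a description of polynomial size (Altman 1999). The problem is *normalized* if $P\subseteq[0,1]^k$. It is *acyclic* if its only cycles are the loops at a cost-free terminal state.

Given a slack vector $\delta\ge0$, define in order of priority

$$v_i(\delta)=\min\{x_i: x\in P,\ x_j\le T_j\text{ for all }j<i\},\qquad T_i=v_i(\delta)+\delta_i. \tag{1}$$

A policy is *optimal* if $V_i^\pi\le T_i$ for all $i$. CM-Map solves the $k$ linear programs (1) in turn.

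### Tuning the slack

The input is a normalized LMDP and rationals $\theta,\varepsilon\in(0,1]$, of total encoding length $L$. We consider two sets of admissible slacks:

- In *common tuning*, $\delta_1=\dots=\delta_{k-1}\in[\theta,2\theta]$.
- In *separate tuning*, each of $\delta_1,\dots,\delta_{k-1}$ ranges over $[\theta,2\theta]$.

The task is to return an admissible $\delta$ and its value $v_k(\delta)$, which must be within $\varepsilon$ of the minimum over admissible slacks.

Since $v_k$ is nonincreasing in $\delta_{k-1}$, tuning is trivial for $k=2$, and separate tuning may fix $\delta_{k-1}=2\theta$. We therefore assume $k\ge3$ and write $\delta=\delta(t)$ with $t\in[0,1]^p$. For common tuning, $p=1$ and $\delta_i=\theta(1+t_1)$. For separate tuning, $p=k-2$ and $\delta_i=\theta(1+t_i)$ for $i\le p$.

An LMDP has $N$ *swings of size $\varepsilon$* if there are $N+1$ increasing common slacks in $[\theta,2\theta]$ at which the successive differences of $v_k$ alternate in sign and have magnitude at least $\varepsilon$.

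SETH (Impagliazzo and Paturi 2001) implies that for no $c>0$ can satisfiability of CNF formulas with $n$ variables and $M$ clauses be decided in time $2^{(1-c)n}\mathrm{poly}(n,M)$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## Connections with Convex Programming

In this section the LMDP is normalized and all slacks are at least $\theta$. Let $q=1+1/\theta$ and $R=2q\le4/\theta$. We start by bounding what can be gained from violating the thresholds.

**Lemma 1.** *For all $x\in P$ and all $i$, we have $v_i\le x_i+\sum_{j<i}q^{i-j}(x_j-T_j)^+$.*

*Proof.* By linear programming duality there are $\lambda_j\ge0$ such that $v_i\le x_i+\sum_{j<i}\lambda_j(x_j-T_j)$ on $P$. Substitute a minimizer of (1) at a level $l<i$. It satisfies $x_j\le T_j$ for $j<l$, and $x_l-T_l\le-\theta$. Normalization then gives $\theta\lambda_l\le1+\sum_{l<j<i}\lambda_j$. By downward induction on $l$, we get $1+\sum_{l\le j<i}\lambda_j\le q^{i-l}$, so $\lambda_l\le q^{i-l}$. □

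The functions $v_i$ need not be convex, but the sums $W_i=\sum_{j\le i}R^{i-j}v_j$ are. This is an explicit instance of Hartman's (1959) principle that differences of convex functions are closed under composition. The proof uses the familiar replacement of priorities by geometric weights.

**Lemma 2.** *$W_i(\delta)$ is the value of the linear program*

$$\min\Big\{\sum_{j\le i}R^{i-j}x^j_j:\ x^1,\dots,x^i\in P,\ \ x^j_l\le x^l_l+\delta_l\text{ for }l<j\le i\Big\}, \tag{2}$$

*and is therefore convex in $\delta$. Moreover, $|v_i(\delta)-v_i(\delta')|\le R^{i-1}\|\delta-\delta'\|_\infty$.*

*Proof.* The minimizers of (1) are feasible for (2) and have value $W_i$. For any feasible point of (2), put $e_j=x^j_j-v_j$. Since $x^j_l-T_l\le e_l$, Lemma 1 gives $e_j^-\le\sum_{l<j}q^{j-l}e_l^+$. Hence

$$\sum_jR^{-j}e_j^-\le\sum_lR^{-l}e_l^+\sum_{j>l}2^{l-j}\le\sum_lR^{-l}e_l^+,$$

so the value of that point is at least $W_i$.

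For the last claim, let $D=\|\delta-\delta'\|_\infty$ and $D_i=D+|v_i(\delta)-v_i(\delta')|$. The $j$-th thresholds differ by at most $D_j$. Applying Lemma 1 for each slack vector to a minimizer for the other gives $D_i\le D+\sum_{j<i}q^{i-j}D_j$. By induction, $D_i\le(1+q^{i-1}(2^{i-1}-1))D\le R^{i-1}D$. □

Put $\Phi(t)=W_k(\delta(t))$ and $\Psi(t)=R\,W_{k-1}(\delta(t))$. Then $v_k=\Phi-\Psi$, and both functions are convex and $\Lambda$-Lipschitz on $[0,1]^p$, where

$$\Lambda=k\theta R^{k-1}\le4k(4/\theta)^{k-2}.$$

Algorithm 1 replaces $\Psi$ by one of its tangent planes at a time. The planes are selected as in Dudley's (1974) approximation of convex bodies.

> **Algorithm 1:** Tuning the slack of CM-Map
>
> 1. Build a grid covering $[-\Lambda,2\Lambda]^p$, with rational spacing between $\frac12\sqrt{\varepsilon\Lambda/p}$ and $\sqrt{\varepsilon\Lambda/p}$.
> 2. **For** each grid point $\zeta$:
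>    - find $\bar t\in[0,1]^p$ minimizing $\Psi(\bar t)+\frac\Lambda2\|\bar t\|_2^2-\zeta\cdot\bar t$, and set $\sigma=\zeta-\Lambda\bar t$;
>    - find $t\in[0,1]^p$ minimizing $\Phi(t)-\sigma\cdot t$, and evaluate $v_k(\delta(t))$.
> 3. **Return** the best $\delta(t)$ found and its value.

**Proposition 1.** *Algorithm 1 solves both tuning problems in at most $(64p\Lambda/\varepsilon)^{p/2}$ iterations, each taking time $\mathrm{poly}(L)$.*

*Proof.* The grid has at most $8\sqrt{p\Lambda/\varepsilon}$ points per axis. By Lemma 2, an iteration consists of linear programs and one convex quadratic program. These can be solved exactly in polynomial time (Kozlov *et al.* 1980).

Let $t^*$ be optimal, and let $\sigma^*$ be a subgradient of $\Psi$ at $t^*$ with norm at most $\Lambda$. Some grid point $\zeta$ is within distance $\sqrt{\varepsilon\Lambda}$ of $\zeta^*=\sigma^*+\Lambda t^*$. In that iteration, $\sigma$ is a subgradient of $\Psi$ at $\bar t$ relative to the cube, by the optimality of $\bar t$. Therefore

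$$\Psi(t^*)-\Psi(\bar t)-\sigma\cdot(t^*-\bar t)\le(\sigma^*-\sigma)\cdot(t^*-\bar t)\le\frac{\|\zeta^*-\zeta\|_2^2}{4\Lambda}\le\varepsilon,$$

where we used $4a\cdot b\le\|a+b\|_2^2$. By the choice of $t$,

$$\Phi(t)-\Psi(t)\le\Phi(t)-\Psi(\bar t)-\sigma\cdot(t-\bar t)\le\Phi(t^*)-\Psi(\bar t)-\sigma\cdot(t^*-\bar t)\le v_k(\delta(t^*))+\varepsilon.\qquad\square$$

## Lower Bounds for CM-Map

We first build two small MDPs whose trade-off curves differ by a tiny, rapidly varying amount. We then use the priority levels to subtract the two curves and amplify the difference.

### Gadgets

A *gadget* is an acyclic undiscounted MDP with $p+1$ costs $(z_1,\dots,z_p,y)$. Its *outcomes* are the expected total cost vectors of randomized policies. A basic gadget has one state, with a terminating action for every $z\in\{0,1\}^p$. This action has $y=1-z_i$ in the basic gadget $I_i$, and $y=1/2$ in the basic gadget $J$. All other gadgets are built with three operations:

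- $\min(H_1,H_2,\dots)$ lets the agent choose which gadget to enter.
- $\mathrm{avg}(H_1,H_2,\dots)$ enters one of them uniformly at random.
- $H-c$, for $c\ge0$, adds $-c$ to $y$ and enters $H$.

Subgadgets are shared, so each operation adds one state. Define

$$h_H(\lambda)=\min\{y+\lambda\cdot z\},\qquad f_H(t)=\min\{y:z\le t\},$$

with both minima taken over outcomes of $H$. The three operations act on $h$ as minimum, average and subtraction. For $\lambda\ge0$ we have $h_{I_i}=\min(\lambda_i,1)$ and $h_J=1/2$.

**Lemma 3.** *For $t\in[0,1]^p$, the point $(t,f_H(t))$ is an outcome of $H$, and*

$$f_H(t)=\max_{\lambda\in[0,1]^p}\big(h_H(\lambda)-\lambda\cdot t\big). \tag{3}$$

*Proof.* Raising $z_i$ to 1 in the last action never increases $y$. Doing so with a suitable probability for each $i$ turns an outcome with $z\le t$ into one with $z=t$. Duality gives (3) with $\lambda$ ranging over all nonnegative vectors. Replacing each $\lambda_i$ by $\min(\lambda_i,1)$ leaves $h_H$ unchanged, so the cube suffices. □

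From now on $\lambda$ and $t$ range over $[0,1]^p$. The next lemma transfers a difference between $h$-functions to the trade-off curves, in the manner of Toland's (1978) duality.

**Lemma 4.** *Suppose $g=h_{F_0}-h_{G_0}\ge0$, and let $\mu>0$. Put $F=\min(F_0-\mu,G_0)$, $G=G_0-\mu$ and $\Delta=f_F-f_G$. Then:*

1. *$0\le h_F-h_G\le\mu$, and $\min(\mu,\min_\lambda g(\lambda))\le\Delta\le\mu$.*
2. *There is a map $\lambda\mapsto t(\lambda)$ such that $\Delta(t(\lambda))=0$ if $g(\lambda)=0$, and $\Delta(t(\lambda))=\mu$ if $g(\lambda)\ge\mu$. For $p=1$ it is nonincreasing.*

*Proof.* We have $h_F-h_G=\min(g,\mu)$, so part 1 follows from (3).

For part 2, note that $h_H(\lambda)=\min_t(f_H(t)+\lambda\cdot t)$. If $g(\lambda)=0$, let $t=t(\lambda)$ attain this minimum for $F$. Then

$$h_G(\lambda)\le f_G(t)+\lambda\cdot t\le f_F(t)+\lambda\cdot t=h_G(\lambda).$$

So $\Delta(t)=0$, and $t$ also attains the minimum for $G$. If $g(\lambda)>0$, let $t=t(\lambda)$ attain the minimum for $G$. Then $\Delta(t)\ge h_F(\lambda)-h_G(\lambda)=\min(g(\lambda),\mu)$.

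In both cases $t(\lambda)$ minimizes $f_G(t)+\lambda\cdot t$. Adding the minimality inequalities for $\lambda$ and $\lambda'$ gives $(\lambda-\lambda')\cdot(t(\lambda)-t(\lambda'))\le0$. □

To obtain rapid variation we iterate a tent map, storing each iterate as a difference of two concave functions. Both devices are known from the study of neural networks (Telgarsky 2016; Zhang *et al.* 2018). Fix a coordinate $i$, let $\alpha_j=2\cdot4^{-j}$, and define

$$X_1=I_i,\quad Y_1=J,\qquad X_{j+1}=\mathrm{avg}(X_j,Y_j)-\alpha_{j+1},\quad Y_{j+1}=\min(X_j,Y_j).$$

The amounts subtracted along any path sum to at most $1/6$. Let $d_j=h_{X_j}-h_{Y_j}$.

**Lemma 5.** *At the points $\lambda_i=l/2^{m-1}$, for $l=0,\dots,2^{m-1}$, the function $d_m$ alternates between $\alpha_m$ and $-\alpha_m$. Also, for any signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$, some $\lambda_i\in[0,1]$ satisfies $\sigma_jd_j\ge4^{-m}$ for all $j\le m$.*

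*Proof.* We have $d_{j+1}=|d_j|/2-\alpha_{j+1}$. Thus $e_j=d_j/\alpha_j$ satisfies $e_1=2\lambda_i-1$ and $e_{j+1}=2|e_j|-1$. By induction, $e_m$ alternates between $\pm1$ at the stated points and is linear between them.

For the second claim, set $e_m=\sigma_m/2$ and work backward by $e_j=\sigma_j(1+e_{j+1})/2$. This respects the recurrence and determines $\lambda_i$. By induction, both $|e_j|$ and $1-|e_j|$ are at least $2^{j-m-1}$. Hence $\sigma_jd_j\ge2^{-j-m}\ge4^{-m}$. □

### Amplification through the priority levels

**Proposition 2.** *Fix either tuning problem. Let $r=k-p$, $K=2p+1$ and $\beta=2K\theta$, and assume $\beta\le1$. Let $F,G$ be gadgets with at most $n_0$ states, whose outcomes satisfy $|y|\le1$, and such that $0\le h_F-h_G\le\beta^{r-1}/2$. For any rational $\gamma\in(0,1)$, one can construct in polynomial time a normalized acyclic LMDP with $O(kn_0^2)$ states such that*

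$$v_k(\delta(t))=\frac12+\frac{f_F(t)-f_G(t)}{2K\beta^{r-1}}\qquad\text{for all }t\in[0,1]^p.$$

*Proof.* We first build an undiscounted problem with values in $[-K,K]$, using $\beta$ in place of $\theta$ in the slacks.

Let $(H,H')=(F,G)$ if $r$ is odd, and $(H,H')=(G,F)$ otherwise. Write $f=f_H$ and $f'=f_{H'}$. Put $w_j=\beta^{r-j}/2$ for $1\le j\le r$. Then $|h_H-h_{H'}|\le w_1$ and $|f-f'|\le w_1$, and $w_j\le\beta/2$ for $j<r$.

For $j<r$, define a *rebate* $b_j(z)=\beta(1+z_1)$ for common tuning, and $b_j(z)=2\beta$ for separate tuning. Thus $b_j(t)=\delta_{p+j}$, and $b_j$ lies in $[\beta,2\beta]$ on the cube. Let $b_r=0$. The rebates will cancel the slack in the thresholds.

The cost of objective $i\le p$ is $\beta(1+z_i)$. We call the remaining $r$ costs $u_1,\dots,u_r$. The initial state offers the following branches:

- Branch 0 terminates with $z=(-1,\dots,-1)$ and $u=(K,\dots,K)$.
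- Branch 1 runs $H$, with $u=(y-b_1(z),K,\dots,K)$.
- Branch $j$, for $2\le j\le r$, chooses $\xi=\pm w_{j-1}$ and runs $H'$, with
$$u=(y,0,\dots,0)+\big(-w_1,\dots,-w_{j-2},\ \xi,\ -\xi/\beta-b_j(z),\ K,\dots,K\big).$$
Here $\xi$ is in position $j-1$.

Each initial action has its own copy of the gadget. The costs are affine in $(z,y)$, so we charge the constant part initially and the linear part inside the copy. By randomizing, branch $j$ can combine any $\xi\in[-w_{j-1},w_{j-1}]$ with any outcome of $H'$. All values lie in $[-K,K]$, and every value vector is a convex combination of value vectors of branches.

Because of branch 0, the first $p$ optimal values are zero. The first $p$ constraints therefore say exactly that $z\le t$. Define $\tau_1=f(t)-f'(t)$ and $\tau_j=-\tau_{j-1}/\beta$, so that $|\tau_j|\le w_j$. We prove by induction that

$$v_{p+1}=f(t)-b_1(t),\qquad v_{p+j}=\tau_j-b_j(t)\quad(2\le j\le r). \tag{4}$$

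The resulting constraints are $u_1\le f(t)$ and $u_j\le\tau_j$ for $2\le j<r$.

*The values in (4) are attained.* For $j=1$, use branch 1 with outcome $(t,f(t))$. For $j\ge2$, use branch $j$ with outcome $(t,f'(t))$ and $\xi=\tau_{j-1}$. The earlier constraints hold because $f'(t)+\tau_1=f(t)$ and $-w_l\le\tau_l$.

*Lower bound for $j=1$.* Let $\lambda$ attain (3) for $H$ at $t$. We claim that on every branch

$$u_1+\lambda\cdot(z-t)+b_1(z)\ge f(t).$$

On branch 1 this follows from (3). On later branches the left side is at least $f(t)-2w_1+\beta\ge f(t)$. On branch 0 it is at least $K-2p=1\ge f(t)$. The inequality is affine, so it holds for all policies. When $z\le t$, it gives $u_1\ge f(t)-b_1(t)$.

*Lower bound for $j\ge2$.* Let $\lambda'$ attain (3) for $H'$ at $t$. Put $\tilde u_1=u_1+\lambda'\cdot(z-t)-f'(t)$, and $\tilde u_l=u_l$ for $l\ge2$. On branches that run $H'$ we have $\tilde u_1\ge u_1-y$. We claim that on every branch

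$$u_j+\tilde u_{j-1}/\beta+b_j(z)\ge0. \tag{5}$$

The rebate is nonnegative on all branches, and there are four cases:

- On branch $j$, we have $\tilde u_{j-1}\ge\xi$ and $u_j=-\xi/\beta-b_j(z)$.
- On a later branch, which exists only if $j<r$, we have $u_j\ge-w_j$ and $\tilde u_{j-1}\ge-w_{j-1}$. The left side is at least $\beta-2w_j\ge0$.
- On branch $j-1$, we have $u_j=K\ge3$ and $\tilde u_{j-1}\ge-w_{j-1}-2\beta$. The left side is at least $1-w_j>0$.
- On earlier branches, including branch 0, we have $u_j=K$ and $\tilde u_{j-1}\ge0$.

So (5) holds for all policies. A policy that meets the earlier constraints has $z\le t$ and $\tilde u_{j-1}\le\tau_{j-1}$, and hence $u_j\ge\tau_j-b_j(t)$. This proves (4). In particular,

$$v_k=\tau_r=\beta^{1-r}\big(f_F(t)-f_G(t)\big).$$

Finally, add $K$ to every initial cost and divide all costs by $2K$. This normalizes the problem and changes the slack scale from $\beta$ to $\theta$. To introduce discounting, add a step counter to the state and divide the costs at step $l$ by $\gamma^l$. □

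If $\gamma$ is close enough to 1, the last step inflates the costs by at most a factor of two. Our first theorem needs no complexity assumption.

**Theorem 1.** *Let $k\ge3$, and let $\theta\le1/6$ and $\varepsilon\le1/12$ be positive rationals. Every normalized LMDP with $k$ objectives has at most*

$$4\sqrt{k}\,\big((\theta/4)^{k-2}\varepsilon\big)^{-1/2}$$

*swings of size $\varepsilon$. For every rational $\gamma\in(0,1)$, some normalized acyclic LMDP has*

$$N\ge\tfrac17\big((6\theta)^{k-2}\varepsilon\big)^{-1/2}$$

*swings of size $\varepsilon$ and only $O(k\log^2(2N))$ states.*

*Proof.* Consider $N\ge2$ swings, over $t$-intervals of lengths $\ell_1,\dots,\ell_N$. The secant slopes of $v_k$ alternate in sign, so their total variation is at least $\sum_i\varepsilon/\ell_i\ge\varepsilon N^2$. The secant slopes of $\Phi$ and of $\Psi$ are monotone and lie in $[-\Lambda,\Lambda]$. Hence $\varepsilon N^2\le4\Lambda$, which gives the upper bound.

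For the example, we have $p=1$ and $\beta=6\theta$. Put $\mu=6\varepsilon\beta^{k-2}\le\beta^{k-2}/2$, and let $m\ge1$ be the largest integer with $\alpha_m\ge\mu$. Apply Lemma 4 to $F_0=X_m$ and $G_0=\min(X_m,Y_m)$, for which $g=d_m^+$. By Lemma 5, $\Delta$ alternates between $0$ and $\mu$ along a monotone sequence of $2^{m-1}+1$ points.

The amounts subtracted on any path sum to at most $1/6+\mu<1$, so Proposition 2 applies. It makes $v_k$ alternate between $1/2$ and $1/2+\varepsilon$. Since $\alpha_{m+1}<\mu$, the number of swings is $N=2^{m-1}>(8\mu)^{-1/2}$, as required. The gadgets have $O(m)$ states. □

For example, with $\theta=\varepsilon=1/12$, a problem with $O(k^3)$ states has $2^{\lfloor k/2\rfloor-1}$ swings. Many swings do not by themselves rule out a fast algorithm that inspects the model. The next theorem does, under standard assumptions.

**Theorem 2.** *The following hold for normalized acyclic LMDPs with any fixed rational $\gamma\in(0,1)$.*

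1. *Common tuning is NP-hard when any two of $k=3$, $\theta=1/12$, $\varepsilon=1/24$ are imposed and the third parameter is part of the input.*
2. *Assume SETH, and fix $k\ge3$ and $c>0$. Common tuning cannot be solved in time $(\theta^{k-2}\varepsilon)^{-1/2+c}\,\mathrm{poly}(L)$. This remains true if either $\theta=1/12$ or $\varepsilon=1/24$ is imposed.*
3. *Assume SETH, and fix $k\ge3$, $c>0$ and $\theta\le1/(4k-6)$. Separate tuning cannot be solved in time $\varepsilon^{-(k-2)/2+c}\,\mathrm{poly}(L)$.*

*Algorithm 1 attains the running times in parts 2 and 3 with $c=0$.*

*Proof.* Take a CNF formula with $M$ nonempty clauses and $n=pm$ variables, adding fewer than $p$ dummy variables if necessary. For each of the $p$ coordinates, build the pairs $(X_j,Y_j)$ for $j\le m$. Assign one pair $(X_\nu,Y_\nu)$, with difference $d_\nu$, to each variable $\nu$, and put $d_{\neg\nu}=-d_\nu$.

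Let $Z$ be the average of these $2n$ gadgets. Form $Z_\nu$ by replacing $X_\nu$ with $Y_\nu$ in this average, and form $Z_{\neg\nu}$ by the opposite replacement. Then $h_{Z_\ell}=h_Z-d_\ell/(2n)$ for every literal $\ell$. Let $\rho=4^{-m}/(2n)$. For each clause $\kappa$, define

$$F_\kappa=\min_{\ell\in\kappa}Z_\ell,\qquad G_\kappa=\min(F_\kappa,Z-\rho).$$

Let $F_0$ and $G_0$ be the averages of these gadgets over the clauses. Then

$$g=h_{F_0}-h_{G_0}=\frac1M\sum_\kappa\Big(\rho-\frac1{2n}\max_{\ell\in\kappa}d_\ell\Big)^+.$$

If the formula is satisfiable, Lemma 5 gives a $\lambda$ at which every true literal has $d_\ell\ge4^{-m}$, so $g(\lambda)=0$. If it is unsatisfiable, take any $\lambda$ and set $\nu$ true exactly when $d_\nu>0$. Some clause is false, and all its literals have $d_\ell\le0$. Thus $g\ge\rho/M$ everywhere.

Now suppose that, in the notation of Proposition 2, $\beta\le1$, $\varepsilon\le1/(8K)$ and

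$$8KnM\,\varepsilon\beta^{r-1}\le4^{-m}. \tag{6}$$

Then $\mu=4K\varepsilon\beta^{r-1}$ is at most both $\rho/M$ and $\beta^{r-1}/2$. The amounts subtracted on any path sum to at most $1/6+\rho+\mu<1$. Lemma 4 and Proposition 2 give an LMDP in which the minimum of $v_k$ is $1/2$ if the formula is satisfiable, and $1/2+2\varepsilon$ otherwise. Tuning this LMDP decides the formula.

For common tuning, (6) reads $24nM\varepsilon(6\theta)^{k-2}\le4^{-n}$. In each case of part 1, the free parameter can be chosen to satisfy this with $L$ polynomial in $n$ and $M$. In particular, $k=2n+2+\lceil\log_2(nM)\rceil$ suffices when $\theta=1/12$ and $\varepsilon=1/24$.

For part 2, choose the free parameter so that (6) is tight up to a factor depending only on $k$. The stated running time is then $2^{(1-2c)n}\mathrm{poly}(n,M)$.

For part 3, we have $p=k-2$ and $\beta\le1$. Take $\varepsilon=4^{-m}/(8KnM)$. The stated running time is then $2^{(1-2c/p)n}\mathrm{poly}(n,M)$. Both running times contradict SETH. The last claim is Proposition 1. □

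## Comparison with LVI

LVI starts with the set $A_1(s)$ of all actions available in state $s$. At level $i$ it computes the optimal values $V_i(s)$ and $Q_i(s,a)$ for $C_i$, using only actions in $A_i$. For $i<k$, it keeps in $A_{i+1}(s)$ those actions of $A_i(s)$ whose *gap* $Q_i(s,a)-V_i(s)$ is at most the local slack $\eta_i\ge0$. It returns a policy that is greedy for $Q_k$, under any fixed rule for breaking ties.

We ask whether some $\eta$ makes the returned policy meet given targets for $V_1^\pi,\dots,V_k^\pi$. Let $E$ be the number of nonzero transition entries. Given $A_i$, there are at most $E$ distinct gaps, and hence at most $E$ possibilities for $A_{i+1}$. On an acyclic problem with fixed $k$, running LVI and evaluating its policy takes $O(E)$ arithmetic operations. Exhaustive search therefore answers the question in $O(E^k)$ operations.

We show that this is essentially optimal by a reduction from *$k$-Orthogonal Vectors*. The input consists of sets $O_1,\dots,O_k$ of $N\ge2$ vectors in $\{0,1\}^D$. The question is whether one vector can be chosen from each set so that their coordinatewise product is zero. For fixed $k\ge2$ and $c>0$, SETH rules out time $N^{k-c}\mathrm{poly}(D)$ (Williams 2005).

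**Theorem 3.** *From an instance of $k$-Orthogonal Vectors with $k\ge2$, one can construct an acyclic LMDP with $E=O(k^2ND)$, costs in $[-1,4]$, $\gamma=1/2$ and all $\delta_i=3/8$, such that:*

1. *If the instance has a solution, then for some common value $\eta_1=\dots=\eta_{k-1}$, LVI returns an optimal policy, and all its values are at most $3/8$.*
2. *Otherwise, for every $\eta$, the returned policy has $V_i^\pi\ge T_i+1/8\ge1/2$ for some $i$, although an optimal deterministic policy exists.*

*Distinguishing the two cases is NP-hard when $k$ is part of the input. Under SETH, for fixed $k$ and $c>0$, it cannot be done in time $O(E^{k-c})$.*

*Proof.* By appending a coordinate that is 1 only in $O_k$, we may assume that no vector of $O_k$ is zero. For $i<k$, write $O_i=\{o_{i,0},\dots,o_{i,N-1}\}$, and let $o_{i,\bot}$ be the all-ones vector. Give these vectors an extra coordinate $0$, with value zero. Costs not mentioned below are zero.

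*Construction.* For $1\le i<k$ and $0\le j\le D$ there is a *register* state $s_{i,j}$ with the following actions:

| Action | $C_i$ | $C_l$ for $i<l<k$ | $C_k$ |
|---|---|---|---|
| $a\in\{0,\dots,N-1\}$ | $1+\frac{a}{2kN^i}$ | $-\frac a{N^i}$ | $\frac{2(N-1-a)+o_{i,a}[j]}{2N}$ |
| $\bot$ | $0$ | $1$ | $1+\frac{o_{i,\bot}[j]}{2N}$ |

The numbered actions terminate. Action $\bot$ moves to each $s_{l,0}$ with $l<i$ with probability $1/k$, and terminates otherwise. The other states are as follows:

- State $s'_j$, for $0\le j\le D$, has an action for each $i<k$. It moves uniformly to one of the $k-1$ states $s_{i,j}$ and $s_{l,0}$, $l\ne i$.
- The *test* state has an action for each $o\in O_k$, which moves to $s'_j$ for a uniform $j$ with $o[j]=1$. It also has an action *quit*, with $C_1=1$ and $C_k=1/(8kND)$, which moves to $s'_0$.
- The *guard* state has two terminating actions: *pay*, with $C_1=1$, and *skip*, with $C_k=4$.
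- The initial state moves to the test or the guard with equal probability.

*Optimal policies.* The test and the guard each have discounted weight $1/4$, and the first register visited has total weight $1/16$. Costs $C_1$ and $C_k$ are nonnegative, and $C_1$ can be avoided entirely. Hence $T_1=3/8$ and $T_k\ge3/8$. For $1<l<k$, every policy has $V_l^\pi\ge-1/16$, so $T_l\ge5/16$.

Call a policy *good* if it pays, does not quit, and uses numbered actions at all registers. A good policy has $V_1^\pi\le3/8$, $V_k^\pi\le1/16$, and $V_l^\pi\le1/8$ for $1<l<k$. So every good policy is optimal, and $T_k\le7/16$.

*Behavior for arbitrary $\eta$.* The transitions and first $k-1$ costs of $s_{i,j}$ do not depend on $j$. For fixed $i$, these states therefore keep the same actions and have the same values at levels below $k$. At $s_{i,0}$, the $Q_k$-values of distinct actions differ by at least $1/N$. Consequently one action $a_i$ is greedy at all the $s_{i,j}$. It is the largest surviving numbered action, or $\bot$ if none survives, and

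$$V_k(s_{i,j})=V_k(s_{i,0})+\frac{o_{i,a_i}[j]}{2N}.$$

Outside the registers, all gaps below level $k$ are zero, except that *pay* and *quit* have gap 1 at level 1. Thus

$$V_k(s'_j)=V_k(s'_0)+\frac{\min_{i<k}o_{i,a_i}[j]}{2N(k-1)}.$$

A test action $o$ has $Q_k$-value $V_k(s'_0)/2$ if the product of $o$ and all the $o_{i,a_i}$ is zero. Otherwise its value is larger by at least $1/(4kND)$. So when $\eta_1\ge1$, LVI pays, and it quits exactly when no $o\in O_k$ gives a zero product.

*Part 2.* If $\eta_1<1$, then *pay* is pruned and $V_k^\pi\ge1$. If $\eta_1\ge1$, no product is zero. This holds even when some $a_i=\bot$, since an all-ones vector in a zero product could be replaced by any member of $O_i$. So LVI pays and quits, and $V_1^\pi\ge1/2$.

*Part 1.* Let $a_1^*,\dots,a_{k-1}^*$ index the first $k-1$ vectors of a solution, and take the common value

$$\eta=1+\frac1{2k}\sum_{l<k}a_l^*N^{-l}.$$

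We show by induction that after level $i$, the registers of index $l\le i$ keep exactly the numbered actions $0,\dots,a_l^*$, and the other registers are unpruned. Consider level $i$, and note that all values are at least $-1$.

- At a register of index $l<i$, action $\bot$ has positive $Q_i$-value if it is still present. So $V_i=-a_l^*N^{-l}$, and no numbered action has a gap above 1.
- At a register of index $i$, action $\bot$ is optimal. The gap of action $a$ is $1+\frac1{2k}\big(\sum_{l<i}a_l^*N^{-l}+aN^{-i}\big)$. This is at most $\eta$ exactly when $a\le a_i^*$.
- At a register of index above $i$, all $Q_i$-values lie in $[-1/2,0]$, so nothing is pruned.

Hence $a_i=a_i^*$ for all $i$, and LVI returns a good policy.

*Consequences.* For fixed $k$ the construction takes time nearly linear in $ND$, which gives the bound under SETH. For NP-hardness, take a CNF formula with $k$ variables. Let $O_i$ contain, for each value of variable $i$, the indicator vector of the clauses that this value does not satisfy. Solutions then correspond to satisfying assignments. □

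## Conclusion

In this paper we show that choosing the slack of an LMDP can be much harder than planning with it. For CM-Map, tuning is trivial with two objectives and NP-hard with three. For a fixed number of objectives, we determine the worst-case number of swings up to a constant factor, and we give a tuning algorithm whose exponents in $1/\varepsilon$ are optimal under SETH. For LVI, tuning may recover an optimal policy, but under SETH finding out whether it does takes essentially exhaustive search.

These are worst-case results, and they are consistent with the regular behavior that Pineda *et al.* observed on racetrack problems. Two gaps remain. When $k$ grows, the bounds of Theorem 1 differ by a factor exponential in $k$. For separate tuning with $k\ge4$, we have not determined the optimal dependence on $\theta$.
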